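# APPROXIMATION OF PARTIAL CAPACITATED FEEDBACK VERTEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *partial capacitated feedback vertex set problem* (PCFVS) we are given an undirected graph $G$ and a requirement $L$. A copy of a vertex $v$ costs $w(v)$ and may delete up to $c(v)$ edges incident on $v$. The task is to buy copies of least total weight whose deletions lower the cyclomatic number of $G$ by at least $L$. The problem contains both weighted feedback vertex set and partial capacitated vertex cover with unit demands. We give a 2-approximation algorithm for PCFVS with soft capacities, which is optimal under the unique games conjecture. The ratio holds even if each vertex pays an arbitrary nondecreasing subadditive function of the number of edges that it deletes. It follows from a general theorem on matroids, in which a sparsity condition that involves no capacities determines the ratio for partial capacitated covering. For the case in which a forest must remain, we obtain ratio 2 when each vertex pays a nondecreasing submodular function of its deleted edges, and ratio 3 for soft capacities with separable or inseparable edge demands. Finally, we obtain ratio 4 for PCFVS with hard capacities, unit weights, and unit demands.

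**Key words.** approximation algorithms, capacitated covering, feedback vertex set, iterative rounding, local ratio technique, partial covering

**AMS subject classifications.** 68W25, 05C85, 05B35, 90C27

## 1. Introduction.

**1.1. The problems.** A *feedback vertex set* of an undirected graph $G=(V,E)$ is a set of vertices that meets every cycle. The *feedback vertex set problem* (FVS) asks for such a set of minimum weight. One may think of a chosen vertex as deleting all of its edges for one fixed price, the aim being to leave a forest. We study what happens when the price depends on the edges that the vertex deletes.

Input graphs may have parallel edges but no loops. Write $E(v)$ for the set of edges at $v$. An *assignment* $A$ specifies pairwise disjoint sets $A(v)\subseteq E(v)$, and it *deletes* the edges of $E(A)=\bigcup_v A(v)$. The *cyclomatic number* of $G$ is $\mu(G)=|E|-|V|+\kappa(G)$, where $\kappa$ counts connected components. It is the least number of edges whose deletion leaves a forest.

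In the *partial capacitated feedback vertex set problem* (PCFVS) each vertex has a weight $w(v)\ge0$ and an integer capacity $c(v)\ge1$, and we are given an integer $0\le L\le\mu(G)$. An assignment is feasible if
$$\mu(G)-\mu(G-E(A))\ge L.$$
It uses $\alpha(v)=\lceil |A(v)|/c(v)\rceil$ copies of $v$, and we wish to minimize $w(A)=\sum_v\alpha(v)w(v)$. We write CFVS for the case $L=\mu(G)$, in which a forest must remain. FVS is CFVS with $c(v)\ge|E(v)|$ for all $v$.

We also consider the following ways of charging a vertex.

1. *Subadditive load costs.* Vertex $v$ pays $f_v(|A(v)|)$, where $f_v$ is nondecreasing, $f_v(0)=0$, and $f_v(i+j)\le f_v(i)+f_v(j)$. This includes the *soft* capacities defined above, concave costs, and menus of copies with different capacities and prices.
2. *Submodular costs.* Vertex $v$ pays $f_v(A(v))$, where $f_v$ is a nondecreasing submodular set function with $f_v(\emptyset)=0$.
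3. *Demands.* Each edge has an integer demand $\ell(e)\ge1$. If demands are *separable*, then $\alpha(v)=\lceil\ell(A(v))/c(v)\rceil$. If they are *inseparable*, a solution must pack $A(v)$ into bins of size $c(v)$, and $\alpha(v)$ is the number of bins.
4. *Hard capacities.* At most $m(v)$ copies of $v$ are available, where $m(v)\ge0$ is an integer.

**1.2. Motivation.** A meshed distribution network is often operated as a forest by opening some of its lines. If lines are opened by switching units placed at the nodes, and a unit handles a limited number of lines, then finding the cheapest placement is CFVS.

Our main motivation is theoretical. Bar-Yehuda, Flysher, Mestre, and Rawitz [4] showed that vertex cover keeps a constant ratio when capacities, demands, and partial coverage are added, and they suggested that other capacitated covering problems should be within reach. FVS is a natural test, since it generalizes vertex cover and also has a local ratio 2-approximation. It raises a new difficulty. In vertex cover every edge is a constraint that can be charged for its two endpoints. In FVS a constraint may involve arbitrarily many vertices, and the relaxation with one constraint per cycle has a logarithmic gap (see [6]). Moreover, known analyses rely on a chosen vertex destroying all cycles through it, which a capacitated vertex need not do.

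**1.3. Related work.** Guha et al. [14] introduced capacitated vertex cover and obtained ratio 2 for unit demands and ratio 3 for separable demands. Mestre [19] obtained ratio 2 for *partial capacitated vertex cover* (PCVC) with unit demands, where at least $L$ edges must be assigned. The paper [4] gives a local ratio algorithm with the same guarantee, ratio 3 for both kinds of demands, and extensions to hypergraphs and to penalties.

With hard capacities, weighted vertex cover is as hard as set cover [10]. For unit weights Chuzhoy and Naor [10] obtained ratio 3, and Kao [16] and Wong [24] obtained ratio $\Delta$ in hypergraphs with edges of size at most $\Delta$. Partial and group-wise requirements are treated in [22] and [11].

Ratio 2 for FVS is due to Bafna, Berman, and Fujito [1] and to Becker and Geiger [5]; see also [9]. Fujito [12] explained it through matroid rank functions. Chandrasekaran et al. [6] found polynomial size relaxations with gap 2, and Chandrasekaran, Chekuri, and Kulkarni [7] recently gave an iterative rounding 2-approximation. These results concern uncapacitated vertices. No constant ratio below 2 is possible, even for vertex cover, under the unique games conjecture [17]. A recent preprint [20] obtains this bound assuming only $\mathrm P\ne\mathrm{NP}$.

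Our submodular cost model is the one used for cuts in polymatroidal networks [8]. For vertex cover, ratio 2 in this model follows from Iwata and Nagano [15]. For PCFVS with unit demands, Wolsey's greedy algorithm [23] gives a logarithmic ratio. We know of no earlier constant ratio for the capacitated or submodular feedback problems of section 1.1.

**1.4. Our results.** All our algorithms are deterministic and run in polynomial time.

| Cost model | Requirement | Ratio | Theorem |
|---|---|---|---|
| Soft capacities with unit demands, or any subadditive load costs | any $L$ | 2 | 3.6 |
| Submodular costs | forest | 2 | 4.2 |
| Soft capacities, separable demands | forest | 3 | 5.1 |
| Soft capacities, inseparable demands | forest | 3 | 5.2 |
| Hard capacities, unit weights and demands | any $L$ | 4 | 6.1 |

The first two ratios match the lower bound for vertex cover. The next two equal those obtained for vertex cover in [4]. We do not know whether the last three are optimal.

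The first row comes from a general theorem (Theorem 3.5). We define $\beta$-sparsity for a family of sets in a matroid, without reference to capacities or to $L$. For $\beta\ge2$ this property implies ratio $\beta$ for partial covering with subadditive load costs. The theorem also extends the unit demand results of [4] to such costs.

Our weight function combines the function $\min\{c(v),\deg(v),L\}$ of [3, 4] with Fujito's rank weights [12]. The analysis in [4] follows the particular assignment that the algorithm builds. We fix only the copies, and prove that *every* minimal multiset of copies is good, by choosing a suitable assignment afterwards.

The other four results rest on one lemma about fractional solutions (Lemma 4.1). It shows that if each vertex with small fractional values is allowed a single direction of change, then these directions outnumber the tight forest constraints that restrict them.

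**1.5. Overview.** Section 2 fixes notation and relates PCFVS to PCVC. Section 3 proves the general theorem and applies it to PCFVS. Sections 4, 5, and 6 treat submodular costs, demands, and hard capacities, respectively.

## 2. Preliminaries.

**2.1. Notation and terminology.** For a vector $y$ and a set $F$ we write $y(F)=\sum_{e\in F}y_e$. The set of edges with both ends in $U$ is $E[U]$. A *half-edge* is a pair $(e,v)$ with $e\in E(v)$. All instances are assumed to be feasible.

Let $M$ be a matroid on $E$ with rank function $r$. For $C\subseteq E$ we regard the contraction $M/C$ as a matroid on $E$, with rank function $r_C(F)=r(F\cup C)-r(C)$. The *cographic matroid* of $G$ has rank function
$$r(F)=\mu(G)-\mu(G-F)=|F|-\kappa(G-F)+\kappa(G).\tag{2.1}$$
Its independent sets are those that contain no nonempty cut, and its bases are the complements of maximal forests. Contracting $C$ in this matroid corresponds to deleting $C$ from $G$.

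We use Edmonds' results on matroid intersection (see [21]). A largest common independent set of two matroids can be found in polynomial time, and the intersection of their independent set polytopes is integral.

**2.2. Two reductions.** PCVC with unit demands is a special case of PCFVS. Add a vertex $z$ of prohibitive weight (or with $m(z)=0$), and join it once to every other vertex. Each set of original edges is then independent in the cographic matroid, so a PCVC solution is a PCFVS solution.

Conversely, take a PCFVS solution with $A(z)=\emptyset$, and shrink it so that $E(A)$ is an independent set of size $L$. The undeleted edges contain a spanning tree, which we root at $z$. Whenever $vz\in A(v)$, replace $vz$ by the edge from $v$ to its parent. This assigns $L$ distinct original edges and changes no $|A(v)|$.

Suppose next that an edge $e$ may also be deleted on its own for a *penalty*. Subdivide $e$ by a vertex whose weight is the penalty and whose capacity suffices for one edge. If there are demands, both new edges get demand $\ell(e)$. Thus all our weighted results cover the prize collecting versions as well.

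**2.3. Local ratio.** We need the following standard fact.

THEOREM 2.1 (local ratio [2]). *Consider minimizing a linear weight $w=w_1+w_2$ over a fixed set of vectors. A vector that is $\beta$-approximate for both $w_1$ and $w_2$ is $\beta$-approximate for $w$.*

## 3. Partial capacitated covering with unit demands.

**3.1. Sparse systems.** A *system* consists of a matroid $M$ on a set $E$, given by a rank oracle, a finite set $V$ of *vertices*, and a set $E(v)\subseteq E$ for each $v\in V$. Assignments are defined as before. In the *covering problem* we are given $L$ and subadditive load costs, and we seek an assignment with $r(E(A))\ge L$ that minimizes $\sum_vf_v(|A(v)|)$. PCFVS arises from the *cographic system* of $G$, in which $M$ is the cographic matroid and $E(v)$ is the set of edges at $v$.

DEFINITION 3.1. *Let $S\subseteq V$ and $B_v\subseteq E(v)$ for $v\in S$. Write $B=\bigcup_{u\in S}B_u$ and $B_{-v}=\bigcup_{u\in S\setminus\{v\}}B_u$. The family is* irredundant *in a matroid on $E$ if each $B_v$ is independent and is not spanned by $B_{-v}$. The system is* $\beta$-sparse *if, for every $C\subseteq E$, every family that is irredundant in $M/C$ satisfies*
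$$\sum_{v\in S}|B_v|\le\beta\, r_C(B).$$

The next lemma is a form of the inequality behind the 2-approximations for FVS [1, 5, 12], stated for arbitrary subsets of stars. It is proved in section 3.4.

LEMMA 3.2. *The cographic system of every graph is $2$-sparse.*

**3.2. The algorithm.** A *copy* is a pair $(v,k)$ with $1\le k\le|E(v)|$. It has capacity $k$ and initial weight $w(v,k)=f_v(k)$. For a multiset $X$ of copies, let $c_X(v)$ be the total capacity of its copies of $v$. An assignment *fits* $X$ if $|A(v)|\le c_X(v)$ for all $v$.

By monotonicity and subadditivity, an assignment that fits $X$ costs at most $w(X)$. Conversely, every assignment $A$ fits the set of copies $(v,|A(v)|)$ with $A(v)\neq\emptyset$, whose weight equals its cost. We may therefore optimize over multisets of copies.

A subproblem is a triple $(V,C,L)$. A multiset $X$ of copies of vertices in $V$ is *feasible* for it if some assignment that fits $X$ has $r_C(E(A))\ge L$. It is *minimal* if it is feasible and the removal of any one copy makes it infeasible.

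Feasibility can be tested, and an assignment found, by matroid intersection on the pairs $(e,v)$. The first matroid is $M/C$, with the pairs of one element $e$ made parallel. The second allows $c_X(v)$ pairs at $v$.

For the current subproblem define
$$b(v,k)=\min\{k,\;r_C(E(v)),\;L\}.$$
Algorithm 1 is first called with $C=\emptyset$.

**Algorithm 1: COVER**$(V,C,w,L)$

1. **if** $L=0$ **then return** $\emptyset$
2. **if** $r_C(E(u))=0$ for some $u\in V$ **then return COVER**$(V\setminus\{u\},C,w,L)$
3. **if** $w(u,k)=0$ for some copy $(u,k)$ with $u\in V$ **then**
4. $\quad X\leftarrow$ **COVER**$(V\setminus\{u\},\,C\cup E(u),\,w,\,\max\{L-r_C(E(u)),0\})$
5. $\quad$ **while** $X$ is infeasible for $(V,C,L)$ **do** add one copy $(u,k)$ to $X$
6. $\quad$ **return** $X$
7. $\varepsilon\leftarrow\min\{w(v,k)/b(v,k):v\in V,\ 1\le k\le|E(v)|\}$
8. **return COVER**$(V,C,w-\varepsilon b,L)$

Each call removes a vertex or creates a copy of weight zero, so there are $O(|V|)$ calls.

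LEMMA 3.3. *Every call returns a minimal multiset for its subproblem, and line 5 adds at most $|E(u)|$ copies.*

*Proof.* The condition $r_C(\bigcup_{v\in V}E(v))\ge L$ passes to every recursive call, so all subproblems are feasible. We use induction, and only lines 4–6 need an argument. Let $X'$ be the multiset returned in line 4. For every $F\subseteq E$,
$$r_C(F)\le r_C(F\cup E(u))=r_C(E(u))+r_{C\cup E(u)}(F\setminus E(u)).\tag{3.1}$$
By the equality, $X'$ becomes feasible once $u$ has capacity $|E(u)|$. By the inequality, removing all copies of $u$ from a feasible multiset leaves a feasible multiset for the subproblem of line 4. Hence the minimality of $X'$ shows that no copy in $X'$ can be removed from $X$. The stopping rule in line 5 shows that no copy of $u$ can be removed. ∎

LEMMA 3.4. *Let the system be $\beta$-sparse with $\beta\ge2$. In every subproblem, each feasible $X$ has $b(X)\ge L$, and each minimal $X$ has $b(X)\le\beta L$.*

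We postpone the proof to section 3.3 and first derive the guarantee.

THEOREM 3.5. *For $\beta\ge2$, the covering problem with subadditive load costs has a polynomial time $\beta$-approximation algorithm on $\beta$-sparse systems.*

*Proof.* We show by induction that each call is $\beta$-approximate for its subproblem and its weights. This is clear for line 1. The removal in line 2 does not change the optimum. By (3.1), the optimum of the subproblem in line 4 is at most the current optimum, and line 5 adds no weight. The multiset returned in line 8 is $\beta$-approximate for $w-\varepsilon b$ by induction, and for $\varepsilon b$ by Lemmas 3.3 and 3.4. Theorem 2.1 completes the induction. One more matroid intersection produces the assignment. ∎

Together with Lemma 3.2 this gives our main result.

THEOREM 3.6. *PCFVS with soft capacities and unit demands has a $2$-approximation algorithm. The same holds for arbitrary subadditive load costs.*

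For a second application, take a hypergraph with edges of size at most $\Delta$, where $\Delta\ge2$, and let $r(F)=|F|$. Each element lies in at most $\Delta$ of the sets $B_v$, so the system is $\Delta$-sparse. It remains so if every edge gets a private vertex that represents a penalty, because a singleton in an irredundant family is disjoint from the other members. Thus partial and prize collecting vertex cover with subadditive load costs have ratio $\Delta$.

**3.3. Proof of Lemma 3.4.** Assume $L>0$. Let $N$ be the truncation of $M/C$ to rank $L$, so that $r_N(F)=\min\{r_C(F),L\}$ and $b(v,k)=\min\{k,r_N(E(v))\}$. We first show that truncation preserves sparsity.

OBSERVATION 1. *Every family that is irredundant in $N$ satisfies $\sum_{v\in S}|B_v|\le\beta\,r_N(B)$.*

*Proof.* Such a family is also irredundant in $M/C$. The claim is therefore immediate if $r_C(B)\le L$, and it is trivial if $|S|\le1$. Assume that $|S|\ge2$ and $r_C(B)=L+d$ with $d\ge1$. Put $p_v=r_C(B)-r_C(B_{-v})$. Irredundancy in $N$ gives $r_C(B_{-v})<L$, so $p_v\ge d+1$ for all $v\in S$.

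Consider the following step at a vertex $v$ with $p_v\ge2$. Choose $e\in B_v$ that is not spanned by $B_{-v}$, contract $e$, and remove it from $B_v$. Every member of the family stays independent. The rank of $B$ drops by one, and so does the rank of $B_{-u}$ for $u\ne v$. The rank of $B_{-v}$ is unchanged. Thus $p_v$ drops by one, the other values $p_u$ are unchanged, and the family is irredundant in the new contraction of $M$.

Perform this step $d$ times at each of two vertices. Sparsity then gives
$$\sum_v|B_v|-2d\le\beta(L+d-2d)$$
for the original sets. Since $\beta\ge2$, we obtain $\sum_v|B_v|\le\beta L$. ∎

*Proof of Lemma 3.4.* Let $X$ be feasible. Some assignment $A$ fits $X$ and has $E(A)$ equal to a base of $N$. The copies of $v$ have total $b$-weight at least $\min\{c_X(v),r_N(E(v))\}\ge|A(v)|$. Summing over $v$ gives $b(X)\ge L$.

Now let $X$ be minimal. Let $S$ be the set of vertices with exactly one copy in $X$, and let $T$ be the set of those with at least two. Among the assignments that fit $X$ and form a base of $N$, choose $A$ to maximize $\sum_{v\in S}|A(v)|$. Put $F_S=\bigcup_{v\in S}A(v)$ and $F_T=\bigcup_{v\in T}A(v)$. Then $|F_S|+|F_T|=L$.

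Let $v\in T$. By minimality, $A$ no longer fits when a smallest copy of $v$ is removed. Hence $|A(v)|>c_X(v)/2$. The copies of the vertices in $T$ therefore have $b$-weight at most $2|F_T|$.

Let $v\in S$, and let $(v,k)$ be its copy. Extend $A(v)$ to a set $B_v\subseteq E(v)$ that is independent in $N$ and has size $b(v,k)$. These sets have two properties in $N$.

First, $F_S$ spans every $B_v$. Suppose that it does not span some $e\in B_v$. Then $e\notin A(v)$, so $|A(v)|<k$. Extend the independent set $F_S\cup\{e\}$ to a base with elements of $F_T$. Assign $e$ to $v$, and leave the other elements of this base with their present vertices. The new assignment fits $X$ and gives more elements to $S$, contrary to the choice of $A$. It follows that $r_N(B)=|F_S|$.

Second, the family is irredundant. If $B_{-v}$ spanned $B_v$, it would span $F_S$, and $B_{-v}\cup F_T$ would have rank $L$. Each $B_u$ fits in the single copy of $u$, so $X$ would stay feasible without the copy of $v$.

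By Observation 1, the copies of the vertices in $S$ have $b$-weight $\sum_{v\in S}|B_v|\le\beta|F_S|$. Altogether,
$$b(X)\le\beta|F_S|+2|F_T|\le\beta L.\qquad∎$$

**3.4. Proof of Lemma 3.2.** Contracting $C$ amounts to passing to $G-C$, so we may take $C=\emptyset$. Let $(B_v)_{v\in S}$ be irredundant. If an edge $uv$ lies in both $B_u$ and $B_v$, subdivide it and give each set the new edge at its own vertex. This changes neither the sizes of the sets nor the rank of the union of any subfamily. We may thus assume that the sets are disjoint.

Form a graph $H$ with edge set $B$ by shrinking each component of $G-B$ to a node. Loops may arise. For $F\subseteq B$ we have $\kappa(G-F)=\kappa(H-F)$. By (2.1), $r$ therefore agrees on subsets of $B$ with the cographic rank function of $H$. In particular $r(B)=\mu(H)$.

The edges of $B_v$ share a node, so they form a connected subgraph of $H$. Its cyclomatic number is $r(B)-r(B_{-v})>0$. Hence $|B_v|$ is at least the number of nodes that $B_v$ touches.

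Let $n'$ be the number of nodes of $H$ that have a nonloop edge. The nonloop edges at such a node form a nonempty cut, which no independent set $B_v$ contains. Each of these nodes is therefore touched by at least two of the sets, and $|B|=\sum_v|B_v|\ge2n'$. A forest in $H$ has at most $n'$ edges, so
$$r(B)=\mu(H)\ge|B|-n'\ge|B|/2.\qquad∎$$

## 4. Feedback sets with submodular costs.

**4.1. Fractional solutions.** Give each half-edge a *share* $s_{e,v}$, and for $e=uv$ put $y_e=1-s_{e,u}-s_{e,v}$. Define
$$Q(G)=\{s\ge0:\ y\ge0,\quad y(E[U])\le|U|-1\ \text{ for all }\emptyset\ne U\subseteq V\}.$$
The conditions on $y$ describe the convex hull of the forests of $G$ and can be separated in polynomial time [21]. The integer points of $Q(G)$ are the assignments that leave a forest. Each linear program below has a pointed feasible region and a polynomial time separation oracle, so an optimal extreme point can be computed in polynomial time [13].

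Fix $s\in Q(G)$. Suppose that every half-edge with positive share is declared either *free* or *tied*, and let $W$ be the set of vertices that have a tied half-edge. Suppose also that each $v\in W$ is given a nonzero vector $g_v$ supported on its tied half-edges. A *move* is a linear combination of the vectors $g_v$ and the unit vectors of the free half-edges. A move $\delta$ is *safe* if $s\pm\eta\delta\in Q(G)$ for all sufficiently small $\eta>0$. The safe moves form a linear space.

LEMMA 4.1. *Let $q$ be a positive integer, and suppose that every tied share is less than $1/(2q)$.*

1. *If $W\ne\emptyset$, the space of safe moves has dimension at least $|W|-(|W|-1)/q$.*
2. *If $W=\emptyset$ and $s$ is not integral, there is a nonzero safe move.*

In particular, if the only safe move is zero, then $W=\emptyset$ and $s$ is integral. The proof is given in section 4.3.

**4.2. The algorithm.** The functions $f_v$ are given by oracles with rational values of polynomial length. For later use we also allow a price $p_{e,v}\ge0$ on each half-edge. Write $f(A)=\sum_vf_v(A(v))$ and $p(A)=\sum_v\sum_{e\in A(v)}p_{e,v}$.

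The algorithm maintains sets $K_v\subseteq E(v)$ for which $v$ has already paid. Let
$$h_v(s)=\int_0^\infty\Big(f_v\big(K_v\cup\{e\in E(v):s_{e,v}\ge\theta\}\big)-f_v(K_v)\Big)\,d\theta .$$
This is the Lovász extension of the residual cost of $v$. It is a maximum of finitely many linear functions, and the greedy algorithm finds one that attains the maximum [13]. It depends only on the shares $s_{e,v}$ with $e\notin K_v$, and it is positively homogeneous in them. We use the program
$$\min\Big\{\sum_v\big(f_v(K_v)+2t_v\big)+p\cdot s\ :\ s\in Q(G),\ \ t_v\ge h_v(s)\text{ for all }v\Big\}.\tag{4.1}$$

**Algorithm 2: SUBMODULAR**$(G,f,p)$

1. $K_v\leftarrow\emptyset$ for all $v$
2. compute an optimal extreme point $(s,t)$ of (4.1)
3. **if** $s_{e,v}\ge1/2$ for some half-edge with $e\notin K_v$ **then**
4. $\quad K_v\leftarrow K_v\cup\{e'\in E(v):s_{e',v}\ge1/2\}$; **go to** line 2
5. **return** $A(v)=\{e:s_{e,v}=1\}$ for all $v$

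THEOREM 4.2. *For nondecreasing submodular costs, Algorithm 2 returns in polynomial time an assignment $A$ that leaves a forest and satisfies*
$$f(A)+p(A)\le2f(A^*)+p(A^*)$$
*for every assignment $A^*$ that leaves a forest. In particular, it is a $2$-approximation algorithm.*

*Proof.* Line 4 is executed at most $2|E|$ times. The first program has value at most $2f(A^*)+p(A^*)$.

Suppose that line 4 replaces $K_v$ by $K'_v$, and thus $h_v$ by $h'_v$. At the current $s$, the new integrand vanishes for $\theta>1/2$. For $0<\theta\le1/2$ it equals the old integrand minus $f_v(K'_v)-f_v(K_v)$. Therefore
$$f_v(K'_v)+2h'_v(s)\le f_v(K_v)+2h_v(s),$$
and the optimum of (4.1) never increases.

Consider the last extreme point. Declare a half-edge $(e,v)$ of positive share free if $e\in K_v$, and tied otherwise. Tied shares are less than $1/2$. Let $g_v$ be the restriction of $s$ to the tied half-edges of $v$. A small step along a move multiplies all tied shares of $v$ by a common factor. It multiplies $h_v$ by the same factor, and we can scale $t_v$ accordingly. A nonzero safe move would thus contradict extremality.

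By Lemma 4.1 with $q=1$, the vector $s$ is integral and has no tied half-edges. Hence $A$ leaves a forest and $A(v)\subseteq K_v$ for all $v$. It follows that $f(A)+p(A)$ is at most the value of the last program. ∎

**4.3. Proof of Lemma 4.1.** We begin with the standard uncrossing argument (see [18]). Call a nonempty set $U$ *tight* if $y(E[U])=|U|-1$, and let $\chi_U$ be the incidence vector of $\{e\in E[U]:y_e>0\}$. If two tight sets $U,U'$ intersect, then supermodularity of $U\mapsto y(E[U])$ shows that their intersection and union are tight and that
$$\chi_U+\chi_{U'}=\chi_{U\cap U'}+\chi_{U\cup U'}.$$

Let $\mathcal L$ be a maximal laminar family of tight sets. It contains all singletons. Its vectors span $\chi_U$ for every tight $U$, by induction on the number of members of $\mathcal L$ that $U$ crosses. (Two sets cross if they intersect and neither contains the other.) Indeed, if $U$ crosses none, then $U\in\mathcal L$. If it crosses $U'\in\mathcal L$, then $U\cap U'$ and $U\cup U'$ each cross fewer members, and the identity above applies.

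Let $U\in\mathcal L$ be a nonsingleton, with $k$ children in $\mathcal L$. Let $D_U$ be the set of edges with $y_e>0$ that join two different children of $U$. Since $U$ and its children are tight, $y(D_U)=k-1$. Likewise, the edges of $D_U$ among any $j$ children have total $y$-value at most $j-1$.

The *blocks* are the sets $D_U$ and the singletons $\{e\}$ with $y_e=0$. They are pairwise disjoint, and the total share in each block is an integer. Moves do not affect zero shares. Hence a move that preserves the total share of every block preserves every tight constraint of $Q(G)$, and is safe.

For part 2, take a fractional share. If its edge is in no block, its unit vector is a safe move. Otherwise its block contains a second fractional share, and the difference of the two unit vectors is a safe move.

For part 1, let $\varphi$ be the number of free half-edges. The space of moves has dimension $|W|+\varphi$. Each block imposes one linear condition, which is vacuous if the block has no positive share. At most $\varphi$ blocks contain a free half-edge. Call a block *tied* if it has a positive share but no free half-edge. It remains to show that there are at most $(|W|-1)/q$ tied blocks.

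Two tied shares sum to less than 1, so a tied block has the form $D_U$. Shrink each of the $k$ children of $U$ to a node. Since the block has a positive share, $|D_U|>y(D_U)=k-1$. Thus $D_U$ contains a cycle on these nodes, say of length $j\ge2$. Its $y$-value is at most $j-1$, so its shares sum to at least 1.

Each child on the cycle holds exactly two half-edges of the cycle. Their shares sum to less than $1/q$, and to zero if the child is disjoint from $W$. Consequently, at least $q+1$ children of $U$ meet $W$.

The members of $\mathcal L$ that meet $W$ form a rooted forest with $|W|$ leaves. In such a forest at most $(|W|-1)/q$ nodes have $q+1$ or more children. This is the required bound. ∎

## 5. Capacitated feedback vertex set with demands.

**5.1. Separable demands.** Theorem 4.2 loses nothing on the prices, and this settles the separable case.

THEOREM 5.1. *CFVS with soft capacities and separable demands has a $3$-approximation algorithm.*

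*Proof.* Let $f_v(F)=w(v)$ for every nonempty $F$, and let $p_{e,v}=w(v)\ell(e)/c(v)$. Every assignment satisfies
$$\max\{f(A),p(A)\}\le w(A)\le f(A)+p(A).$$
The output of Algorithm 2 therefore has weight at most $2f(A^*)+p(A^*)\le3w(A^*)$. ∎

**5.2. Inseparable demands.** Bin packing may waste almost half of each copy, so the preceding argument would give ratio 4. To obtain 3, we let the constraints of a vertex change as the rounding proceeds.

Put $a_{e,v}=\ell(e)/c(v)$, and fix $s_{e,v}=0$ whenever $a_{e,v}>1$. The algorithm maintains a partial assignment $A$, initially empty, and the graph $G'=G-E(A)$. Let $\lambda_v=\sum_ea_{e,v}s_{e,v}$, summed over the edges of $G'$ at $v$. Each vertex is in one of five states, and initially all are closed.

| State | Constraints at $v$ | Charge |
|---|---|---|
| closed | $\lambda_v\le x_v$, and $s_{e,v}\le x_v$ for all $e$ | $3x_v$ |
| open | $\lambda_v\le x_v$ and $1/2\le x_v\le1$ | $3x_v$ |
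| heavy | none | $1+2\lambda_v$ |
| light | $\lambda_v+\frac12\sum_{e\in A(v)}a_{e,v}\le\frac12$ | $3/2$ |
| final | all shares are zero, except on at most one designated half-edge | $1+\sum_es_{e,v}$ |

The variable $x_v$ exists only in the first two states. The program minimizes the sum of the charges, weighted by $w$, subject to $s\in Q(G')$ and the listed constraints. Rule 4 below follows an idea from the rounding of hard capacitated vertex cover [16, 24].

**Algorithm 3: INSEPARABLE.** Repeatedly compute an optimal extreme point and apply one of the following rules.

1. A closed or open vertex with $x_v\ge1$ becomes heavy.
2. A closed vertex with $1/2\le x_v<1$ becomes open.
3. An open vertex with $x_v=1/2$ becomes light.
4. If $v$ is light and $s_{e,v}\ge1/2$, add $e$ to $A(v)$ and remove it from $G'$.
5. If $v$ is light, all its shares are below $1/2$, and at most one is positive, then $v$ becomes final. The half-edge with positive share, if any, is designated.

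When no rule applies, add to each $A(v)$ the edges with $s_{e,v}=1$, and return $A$.

THEOREM 5.2. *CFVS with soft capacities and inseparable demands has a $3$-approximation algorithm.*

*Proof.* Each vertex changes state at most three times and rule 4 removes an edge, so there are $O(|V|+|E|)$ iterations. An optimal solution, with $x_v$ equal to its number of copies of $v$, shows that the first program has value at most $3\,\mathrm{OPT}$.

After each rule the current point, restricted to the surviving variables, is feasible and no charge has increased. For rule 1 this follows from $1+2\lambda_v\le3x_v$. It is immediate for rules 2, 3, and 5. In rule 4, $\lambda_v$ drops by at least $a_{e,v}/2$, which preserves the constraint of $v$, and the other endpoint only loses a share. Hence the last program also has value at most $3\,\mathrm{OPT}$.

At the last extreme point, declare the positive shares of closed and light vertices tied, and all other positive shares free. Tied shares are below $1/2$. For a closed $v\in W$, let $g_v$ be its vector of shares, and scale $x_v$ together with it. A light vertex has at least two positive shares, so we can choose $g_v\ne0$ that leaves $\lambda_v$ unchanged. An open vertex has $1/2<x_v<1$, so $x_v$ can follow any small change in $\lambda_v$. Heavy and final vertices do not restrict their positive shares.

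Thus every safe move extends to a direction that is feasible with both signs, and extremality forces it to be zero. By Lemma 4.1 with $q=1$, the vector $s$ is integral, closed vertices have no positive share, and no light vertex remains. In particular, $A$ leaves a forest.

It remains to pack the edges of each vertex into a number of copies that is at most its charge. An open vertex needs at most one copy, since $\lambda_v\le1$. For a heavy vertex, FIRST-FIT fills all bins but at most one more than halfway, so it uses at most $1+2\lambda_v$ copies. For a final vertex, the edges received while it was light have total size at most 1 and fit in one copy. Its designated edge takes one further copy if its share is 1. ∎

## 6. Hard capacities.

We return to unit demands and an arbitrary requirement $L$, and impose the bounds $\alpha(v)\le m(v)$. By section 2.2 and [10] the weighted problem is as hard as set cover, so we take unit weights.

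Subdivide every edge by a *dummy* vertex, and allow the dummy vertices to delete a total of $J=\mu(G)-L$ edges at no cost. The original vertices lower the cyclomatic number by at least $L$ exactly when the dummy vertices can finish destroying all cycles. It therefore suffices to leave a forest in the subdivided graph.

Let $A$ be a partial assignment, initially empty, and let $G'$ be the subdivided graph without $E(A)$. Put $\sigma_v=\sum_es_{e,v}$. Each original vertex starts closed and is always in one of the following states.

| State | Constraints at $v$ | Charge |
|---|---|---|
| closed | $\sigma_v\le c(v)x_v$, $\;x_v\le m(v)$, and $s_{e,v}\le x_v$ for all $e$ | $4x_v$ |
| open | $\sigma_v\le c(v)x_v$ and $1/4\le x_v\le m(v)$ | $4x_v$ |
| light | $4\sigma_v+\lvert A(v)\rvert\le c(v)$ | $1$ |

The program minimizes the sum of the charges subject to these constraints, to $s\in Q(G')$, and to the bound $J$ on the total share of the dummy vertices.

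**Algorithm 4: HARD.** Repeatedly compute an optimal extreme point and apply one of the following rules.

1. A closed vertex with $x_v\ge1/4$ becomes open.
2. An open vertex with $x_v=1/4$ becomes light.
3. If $v$ is light and $s_{e,v}\ge1/4$, add $e$ to $A(v)$ and remove it from $G'$.

When no rule applies, set $\alpha(v)=\lceil x_v\rceil$ for open vertices. Set $\alpha(v)=1$ for light vertices and for closed vertices with a positive share, and $\alpha(v)=0$ for the remaining original vertices. Complete $A$ by matroid intersection.

As in [16, 24], the vertices that reach their upper bounds will pay for the vertices that stay fractional. Lemma 4.1 bounds the number of the latter.

THEOREM 6.1. *PCFVS with hard capacities, unit weights, and unit demands has a $4$-approximation algorithm.*

*Proof.* There are $O(|V|+|E|)$ iterations. Each rule keeps the current point feasible and preserves its value, so the last program has value $\Phi\le4\,\mathrm{OPT}$.

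We first check that $A$ can be completed. We have $\alpha(v)\le m(v)$ and $\sigma_v\le\alpha(v)c(v)-|A(v)|$ for every original vertex. Consider two matroids on the half-edges of $G'$. The first is the cographic matroid, with the two halves of each edge made parallel. The second allows $\alpha(v)c(v)-|A(v)|$ half-edges at each original vertex $v$, and $J$ half-edges at the dummy vertices together.

The vector $y$ is dominated by a convex combination $y'$ of maximal forests. Lower the shares of each edge $e$ until they sum to $1-y'_e$. The resulting point lies in the base polytope of the first matroid and in the independent set polytope of the second. By integrality, some base of the first matroid is independent in the second. This base completes $A$.

We now bound the number of copies. At the last extreme point, declare the positive shares of closed and light vertices tied, and all other positive shares free. Tied shares are below $1/4$. For a closed $v\in W$, let $g_v$ be its vector of shares. Its variable can be scaled together with it, because $0<x_v<1/4$ and hence $m(v)\ge1$. Use the same choice of $g_v$ for a light $v\in W$ whose constraint is slack. If the constraint is tight, then $\sigma_v$ is a positive multiple of $1/4$. In that case $v$ has at least two positive shares, and we let $g_v$ be the difference of two of their unit vectors.

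Let $k$ be the number of open vertices with $x_v=m(v)$. Consider a safe move that preserves $\sigma_v$ at these $k$ vertices and preserves the total dummy share. It extends to a direction that is feasible with both signs, since at every other open vertex $x_v$ can follow $\sigma_v/c(v)$. Such a move must be zero, so the space of safe moves has dimension at most $k+1$. If $W\neq\emptyset$, Lemma 4.1 with $q=2$ gives $(|W|+1)/2\le k+1$. In all cases, therefore,
$$|W|\le2k+1.$$

Every open or light vertex has $\alpha(v)$ at most its charge. For each of the $k$ vertices with $x_v=m(v)$, the charge exceeds $\alpha(v)$ by $3m(v)\ge3$. If $W$ contains no closed vertex, it follows that $\sum_v\alpha(v)\le\Phi$. Otherwise the closed vertices of $W$ have positive charge, and
$$\sum_v\alpha(v)<\Phi-3k+|W|\le\Phi+1\le4\,\mathrm{OPT}+1.$$
Both $\sum_v\alpha(v)$ and $\mathrm{OPT}$ are integers, so $\sum_v\alpha(v)\le4\,\mathrm{OPT}$. ∎

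## REFERENCES

[1] V. BAFNA, P. BERMAN, AND T. FUJITO, *A 2-approximation algorithm for the undirected feedback vertex set problem*, SIAM J. Discrete Math., 12 (1999), pp. 289–297.

[2] R. BAR-YEHUDA, *One for the price of two: A unified approach for approximating covering problems*, Algorithmica, 27 (2000), pp. 131–144.

[3] R. BAR-YEHUDA, *Using homogeneous weights for approximating the partial cover problem*, J. Algorithms, 39 (2001), pp. 137–144.

[4] R. BAR-YEHUDA, G. FLYSHER, J. MESTRE, AND D. RAWITZ, *Approximation of partial capacitated vertex cover*, SIAM J. Discrete Math., 24 (2010), pp. 1441–1469.

[5] A. BECKER AND D. GEIGER, *Optimization of Pearl's method of conditioning and greedy-like approximation algorithms for the vertex feedback set problem*, Artificial Intelligence, 83 (1996), pp. 167–188.

[6] K. CHANDRASEKARAN, C. CHEKURI, S. FIORINI, S. KULKARNI, AND S. WELTGE, *Polyhedral aspects of feedback vertex set and pseudoforest deletion set*, arXiv:2303.12850, 2023.

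[7] K. CHANDRASEKARAN, C. CHEKURI, AND S. KULKARNI, *An iterative rounding 2-approximation for feedback vertex set via AI-assisted proof of an extreme point property*, arXiv:2609.04414, 2026.

[8] C. CHEKURI, S. KANNAN, A. RAJA, AND P. VISWANATH, *Multicommodity flows and cuts in polymatroidal networks*, SIAM J. Comput., 44 (2015), pp. 912–943.

[9] F. A. CHUDAK, M. X. GOEMANS, D. S. HOCHBAUM, AND D. P. WILLIAMSON, *A primal-dual interpretation of two 2-approximation algorithms for the feedback vertex set problem in undirected graphs*, Oper. Res. Lett., 22 (1998), pp. 111–118.

[10] J. CHUZHOY AND J. NAOR, *Covering problems with hard capacities*, SIAM J. Comput., 36 (2006), pp. 498–515.

[11] R. DABAS, S. KHULLER, AND E. RIVKIN, *Capacitated partition vertex cover and partition edge cover*, in Proceedings of APPROX/RANDOM, 2026; arXiv:2512.17844.

[12] T. FUJITO, *Approximating node-deletion problems for matroidal properties*, J. Algorithms, 31 (1999), pp. 211–227.

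[13] M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] S. GUHA, R. HASSIN, S. KHULLER, AND E. OR, *Capacitated vertex covering*, J. Algorithms, 48 (2003), pp. 257–270.

[15] S. IWATA AND K. NAGANO, *Submodular function minimization under covering constraints*, in Proceedings of the 50th IEEE Symposium on Foundations of Computer Science, 2009, pp. 671–680.

[16] M.-J. KAO, *Iterative partial rounding for vertex cover with hard capacities*, in Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms, 2017; arXiv:1606.08667.

[17] S. KHOT AND O. REGEV, *Vertex cover might be hard to approximate to within $2-\varepsilon$*, J. Comput. System Sci., 74 (2008), pp. 335–349.

[18] L. C. LAU, R. RAVI, AND M. SINGH, *Iterative Methods in Combinatorial Optimization*, Cambridge University Press, 2011.

[19] J. MESTRE, *A primal-dual approximation algorithm for partial vertex cover: Making educated guesses*, in Proceedings of APPROX, Lecture Notes in Comput. Sci. 3624, Springer, Berlin, 2005, pp. 182–191.

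[20] OPENAI, *The factor-two hardness threshold for vertex cover*, preprint, github.com/openai/math, 2026.

[21] A. SCHRIJVER, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[22] J.-Y. SHIAU, M.-J. KAO, C.-C. LIN, AND D. T. LEE, *Tight approximation for partial vertex cover with hard capacities*, in Proceedings of the 28th International Symposium on Algorithms and Computation, 2017.

[23] L. A. WOLSEY, *An analysis of the greedy algorithm for the submodular set covering problem*, Combinatorica, 2 (1982), pp. 385–393.

[24] S. C.-W. WONG, *Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs*, in Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms, 2017; arXiv:1606.07861.
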